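# A tight hierarchy of derivative oracles for $p$th-order weak Minty min-max problems, $p\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a $p$th-order weak Minty condition with small parameter $\rho$, the tensor method of Vyas and Bullins finds an $\epsilon$-approximate stationary point in $O(K)$ iterations, where $K=D^2(L_p/\epsilon)^{2/p}$. Here $D$ bounds the distance to a solution and $L_p$ is the $p$th-order smoothness constant. We ask whether the high derivatives are necessary. Fix $p\ge3$ and $0<\gamma\le1$, and let $\rho=\gamma L_p^{-1/p}$. In dimension $d$, for $K$ between a large constant and $d/\log d$, we prove that the randomized complexity of min-max problems with an oracle of order $q\le p$ is $\Theta(d^{\,p-q}K)$, with constants depending only on $p$ and $\gamma$. Each missing derivative therefore costs a full factor of $d$, and finite differences are optimal. The lower bound holds with dimension-free bounds on all lower-order Lipschitz constants. It extends to adaptive linear measurements of derivatives of any order: in the same regime, $\Theta(d^{\,p-1}K)$ tensor-vector products are necessary and sufficient.

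## 1 Introduction

We consider the unconstrained problem
$$\min_x\max_y f(x,y),\qquad z=(x,y)\in\mathbb R^d,$$
where $f$ is smooth but need not be convex in $x$ or concave in $y$. The goal is a point at which the operator $F=(\nabla_xf,-\nabla_yf)$ has norm at most $\epsilon$.

Without further structure, min-max stationarity needs exponentially many queries, already over a box [5, 9]. The weak Minty (weak-MVI) condition of Diakonikolas, Daskalakis and Jordan [10] restores tractability for first-order methods. Vyas and Bullins [21] introduced a version of this condition for each order $p$, with exponent $(p+1)/p$. Their method HOEG+ uses $p$ derivatives of $f$ and needs $O(\epsilon^{-2/p})$ iterations when $\rho$ is small.

This leaves open what the extra derivatives are worth. For smooth minimization and for monotone problems, they only improve the rate, since gradient methods already have dimension-free guarantees. One might expect the same here. Failing that, one might hope to replace the full tensor by a few tensor-vector products.

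We show that both expectations fail for every $p\ge3$. In high dimension, any method must read, up to a constant factor, as many numbers as HOEG+ does.

### 1.1 Our Contributions

Fix $p\ge3$ and $0<\gamma\le1$. Let $\rho=\gamma L_p^{-1/p}$ and $C(p,\gamma)\le K\le d/\log d$.

- For $1\le q\le p$, the complexity with a $q$th-order oracle is $\Theta(d^{\,p-q}K)$. The lower bound holds for randomized algorithms on min-max problems. The upper bound is deterministic and holds for general operators.
- If each call returns $b$ chosen linear functionals of the derivatives at a point, with $d\le b\le d^p$, the complexity is $\Theta(Kd^p/b)$. This covers Hessian-vector products, tensor-vector products and linear sketches.
- The hard instances satisfy $\|\nabla^jF\|=O(L_p^{j/p}\epsilon^{1-j/p})$ for $1\le j\le p$. So no method of order $q<p$ has a guarantee depending only on $L_1,\dots,L_p,\rho,D,\epsilon$.

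| Oracle | $\rho=0$ | $\rho=\gamma L_p^{-1/p}$ (**this paper**) |
|---|---|---|
| First order | $O(K)$ | $\Theta(d^{\,p-1}K)$ |
| Tensor-vector products | $O(K)$ | $\Theta(d^{\,p-1}K)$ |
| Order $q<p$ | $O(K)$ | $\Theta(d^{\,p-q}K)$ |
| Order $p$ | $O(K)$ | $\Theta(K)$ |

*Table 1: Oracle calls under the smoothness bounds above. The middle column is the extragradient bound $O(L_1^2D^2/\epsilon^2)$ of [10]. The upper rate in the last row is that of [21].*

We count oracle calls only, and our constants are very large. The lower bound does not cover $p=2$.

### 1.2 Additional Related Works

The rate $\epsilon^{-2/p}$ under the Minty condition is due to Lin and Jordan [13], and [22] extends HOEG+ to other norms. For the standard weak-MVI condition, [1] enlarges the admissible range of $\rho$, and [20] reports a second-order method for that range. Under the Minty condition, [2] gives a polynomial-time ellipsoid method. In minimization, methods that use fewer derivatives than the available smoothness are studied in [8, 15]. The exponential lower bound of [5] applies to oracles of every fixed order, so it does not separate them.

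Our proof builds on several known ideas.

- The field along a hidden path follows Hirsch, Papadimitriou and Vavasis [11]; see also [14, 17].
- The path is stored as in higher-order associative memories [16].
- The use of stopped likelihood ratios for adaptive queries is in the spirit of [19].
- The replicated pursuit game in Lemma 3.5 adapts the gadget of Bernasconi and Castiglioni [4, 5].
- The degree reduction is the Lagrangian form of backpropagation [12].
- The final chain follows Carmon, Duchi, Hinder and Sidford [7].

Query bounds for detecting a single tensor spike appear in [3]. Here we must hide a path of length $\Theta(d^{\,p-1})$ in a polynomial of degree $p$ and bounded norm, and then enforce the weak-MVI condition globally.

## 2 Preliminaries

Vectors carry the Euclidean norm. The norm of a tensor is its supremum over unit arguments.

**Definition 2.1 (Stationary points).** A point $z$ is $\epsilon$-approximately stationary if $\|F(z)\|\le\epsilon$.

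**Assumption 1 ($p$th-order weak-MVI [21]).** There is $z^*$ with $F(z^*)=0$ and $\|z^*\|\le D$ such that
$$\langle F(z),z-z^*\rangle\ge-\tfrac\rho2\|F(z)\|^{1+1/p}\qquad\text{for all }z.$$

**Assumption 2 ($p$th-order smoothness).** $\nabla^{p-1}F$ is $L_p$-Lipschitz.

We always write $K=D^2(L_p/\epsilon)^{2/p}$.

**Definition 2.2 (Oracles).** A *$q$th-order call* returns $f,\nabla f,\dots,\nabla^qf$ at a chosen point. For a general operator it returns $F,\dots,\nabla^{q-1}F$. A *$b$-linear call* returns $b$ chosen linear functionals of $(f,\nabla f,\dots,\nabla^kf)$ at a chosen point, for any finite $k$. Complexity refers to success probability $2/3$.

A $q$th-order call is $2d^q$-linear, and a tensor-vector product is $d$-linear.

In our constructions each variable belongs to the minimizing or the maximizing player. The *operator* of a function is its gradient with the signs of the maximizing components reversed. If $F$ is the operator of $f$, we set
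$$\mathcal Ef(z)=\langle F(z),z\rangle .$$
The map $\mathcal E$ obeys the product rule and is unchanged when a variable is rescaled.

**Definition 2.3 (Critical points).** Suppose each block $z_j$ belongs to one player and is restricted to a ball. Then $z$ is *$\eta$-critical* if $\langle F_j(z),z_j-z_j'\rangle\le\eta$ for all $j$ and all feasible $z_j'$.

Finally, fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[3,\infty)$ and $|t\chi'(t)|\le1$. Then $|\mathcal E[\chi(\|z\|/r)]|\le1$ for all $r>0$.

## 3 Complexity Results

The upper bound uses a variant of HOEG+ with an interpolated model. Let $r=(\epsilon/L_p)^{1/p}$.

**Algorithm 1.** Start from $z=0$ and repeat:

1. Build a polynomial $\tau$ of degree at most $p-1$ with $\|F(z+s)-\tau(s)\|\le\frac{L_p}3\max\{\|s\|,r\}^p$ for all $s$.
2. Find $s$ with $\tau(s)+\frac{2L_p}3\|s\|^{p-1}s=0$, and set $g=F(z+s)$.
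3. If $\|g\|\le\epsilon$, return $z+s$. Otherwise set $z\leftarrow z-\frac{\|s\|}{3}\frac{g}{\|g\|}$.

**Theorem 3.1.** *Let $p\ge3$, and let $F$ satisfy Assumptions 1 and 2 with $\rho\le L_p^{-1/p}$. Algorithm 1 returns an $\epsilon$-approximate stationary point within $9K+1$ iterations. An iteration takes $O(d^{\,p-q})$ calls of order $q\le p$. For min-max problems it can instead use $O(\lceil d^p/b\rceil)$ $b$-linear calls.*

*Proof.* The Taylor polynomial has $O(d^p)$ coefficients and error at most $\frac{L_p}6\|s\|^p$. With a $q$th-order oracle, interpolate $\nabla^{q-1}F$ by a polynomial of degree $p-q$ at the points $z+t\alpha$, where $\alpha\in\mathbb N^d$ and $|\alpha|\le p-q$. For $t\le1$, this recovers the missing Taylor coefficients with error $O_{d,p}(L_pt)$. A small $t$ gives Step 1. Step 2 is solvable by Brouwer's theorem, since its left side points outward on large spheres.

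We have $\|g\|\le L_p\max\{\|s\|,r\}^p$. If $\|g\|>\epsilon$, then $\|s\|>r$, and the angle between $g$ and $-s$ is at most $\pi/6$. Assumption 1 at $z+s$ gives
$$\Big\langle \frac g{\|g\|},z-z^*\Big\rangle\ge\frac{\sqrt3}2\|s\|-\frac\rho2\|g\|^{1/p}\ge\frac{\|s\|}3 .$$
So Step 3 decreases $\|z-z^*\|^2$ by at least $r^2/9$. ∎

### 3.1 A Hard Polynomial Game

From now on $p\ge3$ and $\ell=2p$. We first store a long random path in four tensors of order $p$.

Let the *seeds* $v_{i\beta}$, for $0\le i\le M$ and $1\le\beta\le\ell$, be independent and uniform in $\{\pm n^{-1/2}\}^n$. For $x=(x_1,\dots,x_\ell)\in\mathbb R^{\ell n}$, define
$$w_i=\ell^{-1/2}(v_{i1},\dots,v_{i\ell}),\qquad A_i(x)=\prod_{\beta=1}^{\ell}\big(\sqrt\ell\,\langle x_\beta,v_{i\beta}\rangle\big).$$
The unit vectors $w_i$ are the *vertices*. We set $w_i=0$ for $i\notin[0,M]$.

A vector $x$ is *terminal* if $\langle x,w_i\rangle\ge1/4$ for some $i\ge M-3$. It is a *hit* if $\|x\|\le3$ and $\langle x,w_i\rangle\ge1/5$ for some $i\ge M-3$.

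**Lemma 3.2 (Memory).** *For $0<\delta\le1/2$ there are $c,C>0$, depending on $p$ and $\delta$, with the following property. For large $n$ and $M=\lfloor cn^{p-1}\rfloor$, there are random order-$p$ tensors $T_{\iota,\pm}$ and homogeneous polynomial maps $R_{\iota,\pm}$ of degree $\ell$ on $\mathbb R^{\ell n}$, for $\iota\in\{0,1\}$. Each $R_{\iota,\pm}$ is evaluated by $p+1$ fixed bilinear maps of norm at most $C$ and one contraction $T_{\iota,\pm}[\cdot,u_2,\dots,u_p]$, all in dimension at most $Cn$. With probability at least $1-e^{-n^{1/3}}$:*

1. *$\|T_{\iota,\pm}\|\le C$.*
2. *$|\langle v_{i\beta},v_{j\beta}\rangle|\le n^{-1/4}$ for $i\ne j$.*
3. *For every $\|x\|\le1$ there is a set $I$ of at most $C$ indices, with $|A_i(x)|\le\delta$ outside $I$, such that*
$$\Big\|R_{\iota,\pm}(x)-\sum_{i\in I,\ i\equiv\iota \bmod 2}A_i(x)w_{i\pm1}\Big\|\le\delta .$$

We call the memory *sound* if these three properties hold. In that case, AM-GM and property 2 give, for every index set $I$,
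$$\sum_{i\in I}|A_i(x)|^{2/\ell}\le\sum_{i\in I}\sum_\beta\langle x_\beta,v_{i\beta}\rangle^2\le(1+|I|n^{-1/4})\|x\|^2. \tag{1}$$
In particular, $\|R_{\iota,\pm}\|\le2$ on the unit ball for large $n$.

**Lemma 3.3 (Hiding).** *The memory can be chosen so that the following holds for some $c'=c'(p,\delta)>0$ and all large $n$. A randomized player knows $w_0$. In each round it names at most $n$ vectors, chooses $b\ge n$ test tensors, and learns their inner products with every $T_{\iota,\pm}$. The probability that it names a hit in the first $\lceil c'n^p/b\rceil$ rounds is at most $e^{-c'n}$.*

A *program* is a fixed finite expression built from its inputs, $w_0$, real constants, sums, multiplication by scalars, inner products and the maps $R_{\iota,\pm}$. For a sound memory, its values and derivatives on bounded sets are bounded independently of $n$ and $\delta$.

**Lemma 3.4 (Path field).** *For every $\kappa\ge1$ there are $\eta\in(0,1]$, scalar programs $\theta_1,\dots,\theta_{15}$ and vector programs $V_1,\dots,V_{15}$ with the following properties, for all small $\delta$, large $n$ and sound memories. On the unit ball, $0\le\theta_k\le2$ and $\sum_k\theta_k\ge1$. Put $g_k(x)=\langle x,V_k(x)\rangle$. Suppose $\|x\|\le1$, $x$ is not terminal, and*
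$$0\le E_k\le\kappa\theta_k(x)+\eta,\qquad\sum_kE_k\ge1/\kappa .$$
*Then $\|\Gamma\|-\langle\Gamma,x\rangle\ge\eta$, both for $\Gamma=\sum_kE_kV_k(x)$ and for $\Gamma=\sum_kE_k\nabla g_k(x)$.*

These three lemmas are proved in Appendix A. The freedom in the weights $E_k$ lets a zero-sum game produce the field.

**Lemma 3.5.** *There are $\delta,\eta_0,C_0>0$, depending only on $p$, with the following property. For large $n$ there is a polynomial $h$ of degree at most $p$ in $J\le C_0$ blocks of total dimension at most $C_0n$. It depends on the memory only through $w_0$ and, affinely, through the tensors. If the memory is sound, then $\|\nabla^jh(z)\|\le C_0(1+\|z\|)^{p-j}$ for $0\le j\le p$, and every $\eta_0$-critical point of $h$ on the product of unit balls has a terminal block.*

*Proof.* **Step 1: a game given by a program.** Apply Lemma 3.4 with $\kappa=1$, and let $G=-\sum_k\theta_kV_k$. For some $\eta_1\in(0,1]$, every non-terminal $s$ in the unit ball satisfies
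$$\max_{\|s'\|\le1}\langle G(s),s-s'\rangle\ge\eta_1. \tag{2}$$
Let $C_G\ge1$ bound $\|G\|$ and $\|\nabla G\|$ there. Apply the lemma again with $\kappa=2(100C_G/\eta_1)^2$. From now on $\eta_2,\theta_k,g_k$ refer to this second application. Fix a $\delta$ that works for both.

Take minimizing blocks $x,x_{kj}$ and maximizing blocks $y_{kj}$, all in unit balls. For large constants $\nu\in\mathbb N$ and $\omega$, set
$$t_{kj}=x_{kj}-y_{kj},\qquad s_{kj}=\tfrac12(x_{kj}+y_{kj}),\qquad \mu_{kj}=j/\nu-\omega g_k(x),$$
$$\Phi=\frac1{\nu\omega}\sum_{k,j}\Big[\theta_k(x)\langle t_{kj},G(s_{kj})\rangle+\tfrac12\mu_{kj}\|t_{kj}\|^2\Big].$$
Here $j$ ranges over the integers with $|j|\le\nu(\omega \bar g+1)$, where the constant $\bar g$ bounds all $|g_k|$ on the unit ball.

Suppose an $\eta$-critical point has no terminal block. Then no $s_{kj}$ is terminal either. Dropping indices, the operator of one bracket has components
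$$\theta G(s)+\mu t\pm\tfrac\theta2\nabla G(s)^\top t$$
in $x_{kj}$ and $y_{kj}$. Testing each of these two blocks against the other gives
$$|\mu|\|t\|^2\le2C_G\theta\|t\|+\nu\omega\eta .$$
For small $\eta$, it follows that $\|t\|\le\min\{2,(2C_G\theta+1/\nu)/|\mu|\}$. The numbers $\mu_{kj}$ have spacing $1/\nu$, so comparison with integrals gives
$$E_k:=\frac1{2\nu}\sum_j\|t_{kj}\|^2\le8C_G\theta_k(x)+\frac8\nu,\qquad\frac1\nu\sum_j\|t_{kj}\|=O(\log\omega).$$

Some $k$ has $\theta_k(x)\ge1/15$, and at least $\nu$ indices $j$ have $|\mu_{kj}|\le1$. For these indices, criticality in $x_{kj}$ gives
$$\theta\langle G(s),s-s'\rangle\le5C_G\|t\|+\nu\omega\eta\qquad\text{for all }\|s'\|\le1 .$$
By (2), $\|t\|\ge\eta_1/(100C_G)$ for small $\eta$. Hence $E_k\ge1/\kappa$.

For $\nu\ge8/\eta_2$, the weights $E_k$ thus satisfy the hypotheses of Lemma 3.4. With $\Gamma=\sum_kE_k\nabla g_k(x)$, we have $\nabla_x\Phi=-\Gamma+O(\omega^{-1}\log\omega)$. Criticality in $x$ now gives
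$$\eta_2\le\|\Gamma\|-\langle\Gamma,x\rangle\le\eta+O(\omega^{-1}\log\omega).$$
This fails if $\omega$ is large and then $\eta$ is small. So every $\eta$-critical point of $\Phi$ has a terminal block.

**Step 2: reducing the degree.** Let $z$ collect the blocks of $\Phi$. By Lemma 3.2, $\Phi$ is computed by a constant number of assignments $a_j=\psi_j(z,a_1,\dots,a_{j-1})$, ending with $a_m=\Phi(z)$. Each $\psi_j$ is a polynomial with coefficient tensors of bounded norm, is affine in the $T_{\iota,\pm}$, and has degree at most $\max\{2,p-1\}=p-1$.

Make the $a_j$ minimizing blocks, add maximizing blocks $\lambda_j$, and set
$$h=a_m+\sum_j\langle\lambda_j,\psi_j-a_j\rangle,\qquad \Delta_j=\nabla_{a_j}\Big(a_m+\sum_{k>j}\langle\lambda_k,\psi_k\rangle\Big).$$
In increasing order of $j$, give $a_j$ a radius at least $1+\sup\|\psi_j\|$. Then, in decreasing order, give $\lambda_j$ a radius at least $1+\sup\|\Delta_j\|$. These radii are constants valid for all sound memories.

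At an $\eta'$-critical point, test $a_j$ against $\psi_j+e$ and $\lambda_j$ against $\Delta_j+e'$, for unit vectors $e,e'$. When the two inequalities are added, the cross terms cancel. Optimizing over $e,e'$ gives
$$\|a_j-\psi_j\|+\|\lambda_j-\Delta_j\|\le2\eta'.$$
So the forward and backward recursions of the chain rule hold up to $O(\eta')$, and $\nabla_zh=\nabla\Phi(z)+O(\eta')$. For small $\eta'$, the point $z$ is $\eta$-critical for $\Phi$. Rescaling the new blocks to unit radius completes the proof. ∎

### 3.2 The Lower Bound

We must now remove the constraints. The penalty $\|x\|^{2N}$ would confine a block, but it would make $L_p$ large. The next lemma, proved in Appendix A.4, imitates this penalty with arbitrarily small derivatives of order $p+1$.

**Lemma 3.6 (Wall).** *Let $N\ge2$ be a power of two and let $\Lambda\ge2$. There is a smooth function $W(X,u)$ of $X=\|x\|^2$, with $x$ minimizing, and of finitely many scalars $u$, each assigned to a player, such that $S=\mathcal EW+\|\nabla_uW\|$ satisfies:*

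1. *If $X\le\Lambda^2$, then $S>X^N-1$. If also $S\le\Lambda^{2N}$, then $|\partial_XW-NX^{N-1}|<2/\Lambda$.*
2. *If $X\ge\Lambda^2$, then $S>\Lambda$.*

*As a function of $(x,u)$, $W$ is a diagonal strongly convex-concave quadratic form plus a function $\widetilde W$. The functions $\widetilde W$ and $\mathcal E\widetilde W$ and each derivative of $\widetilde W$ are bounded, and $\|\nabla^{p+1}\widetilde W\|\le1/\Lambda$. No bound depends on the dimension of $x$.*

Give each block $z_j$ of $h$ its own wall, write $\zeta=(z,u_1,\dots,u_J)$, and define
$$f^\circ(\zeta)=\chi(3\|z\|/\Lambda)\,h(z)+\sum_j\pm W(\|z_j\|^2,u_j).$$
For a maximizing block we use the minus sign and exchange the players of $u_j$.

Then $f^\circ=f_0+H$, where $f_0$ is a fixed diagonal strongly convex-concave quadratic form. For a sound memory, $H$, $\mathcal EH$ and each derivative of $H$ are bounded independently of $n$. Since $h$ has degree at most $p$,
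$$\|\nabla^{p+1}H\|\le C_1/\Lambda,\qquad C_1=C_1(p). \tag{3}$$

**Lemma 3.7.** *There are $N$ and $\rho_0$, depending only on $p$, such that for all large $\Lambda$ and all sound memories the operator $F^\circ$ of $f^\circ$ satisfies*
$$\mathcal Ef^\circ(\zeta)+\rho_0\|F^\circ(\zeta)\|^{1+1/p}\ge1,$$
*unless some block $z_j$ is terminal and has norm at most $2$.*

*Proof.* Take $N\ge p$ and $\rho_0\ge J$, and suppose the inequality fails. Constants below do not depend on $N,\rho_0,\Lambda$. Let $X_j,S_j$ refer to the $j$th wall. Using $t\le1+t^{1+1/p}$,
$$\sum_jS_j-C(1+\|z\|)^p\,\mathbf 1_{\|z\|<\Lambda}\le\mathcal Ef^\circ+J\|F^\circ\|\le J+1. \tag{4}$$

Every $S_j$ exceeds $-1$. If $\|z\|\ge\Lambda$, some $S_j$ is at least $\min\{\Lambda,(\Lambda^2/J)^N-1\}$, which contradicts (4) for large $\Lambda$. So $\|z\|<\Lambda$, and $S_j>X_j^N-1$ for all $j$. Now (4) gives, in turn, $\|z\|=O(1)$, $S_j=O(1)$ and $X_j\le1+O(1/N)$.

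The first inequality in (4) also gives $\rho_0\|F^\circ\|^{1+1/p}\le O(1)+J\|F^\circ\|$. Hence $\|F^\circ\|$ is as small as we wish when $\rho_0$ is large.

Let $F^h$ be the operator of $h$, and let $\nu_j=2NX_j^{N-1}\ge0$. By Lemma 3.6,
$$\|F^h_j(z)+\nu_jz_j\|\le\|F^\circ\|+O(1/\Lambda).$$
If $X_j\le1-N^{-1/2}$, then $\nu_j$ tends to zero as $N$ grows. Otherwise $\nu_j=O(1)$ and $\|z_j\|=1+O(N^{-1/2})$. In both cases, for large $N,\rho_0,\Lambda$, the projection of $z$ onto the unit balls satisfies the $\eta_0$-criticality condition in block $j$. By Lemma 3.5 the projection has a terminal block, and therefore so does $z$. ∎

We obtain the main theorem by chaining independent copies of $f^\circ$ on the same variables.

**Theorem 3.8.** *Let $p\ge3$ and $\gamma>0$. There is $C=C(p,\gamma)$ such that the following holds whenever $C\le K\le d/\log d$ and $b\ge d$. Consider a randomized algorithm that makes at most*
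$$\frac KC\max\Big\{1,\frac{d^p}b\Big\}$$
*$b$-linear calls. There is a $C^\infty$ min-max problem on $\mathbb R^d$ on which its output is $\epsilon$-approximately stationary with probability at most $1/2$. The problem satisfies Assumptions 1 and 2 with $\rho=\gamma L_p^{-1/p}$, and $\|\nabla^jF\|\le CL_p^{j/p}\epsilon^{1-j/p}$ everywhere for $1\le j<p$.*

*Proof.* **The instance.** Let $n$ be a small constant multiple of $d$. Coordinates not used below do not enter $f$. Let $\bar k=\lfloor cK\rfloor\ge2$, where the small constant $c$ is chosen last.

Draw $\bar k$ independent memories, giving functions $f_0+H_k$. Until the last step we assume that all are sound. Let $\phi_k(\zeta)\ge0$ be at least $1$ on the exceptional set of Lemma 3.7 for memory $k$, and zero unless some block is a hit for that memory. A finite sum of products of scalar cutoffs does this, with $\phi_k$, $\mathcal E\phi_k$ and the derivatives of $\phi_k$ bounded independently of $n$ and $\Lambda$.

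Add a minimizing variable $\xi\in\mathbb R^n$. Draw a uniform orthonormal family $e_1,\dots,e_{\bar k}$ and put $\xi_k=\langle\xi,e_k\rangle$. Fix smooth scalar functions as follows:

- $\varrho$ takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$.
- $\Psi$ is nondecreasing and vanishes on $[-1,1]$. It has $\Psi'(t)\ge1$ for $2\le|t|\le3$ and $\Psi'(t)=0$ for $|t|\ge4$.
- $\upsilon$ is convex, vanishes on $[0,4]$, and has slope $1$ on $[9,\infty)$.

Define
$$\sigma_k=\sum_{j\le k}\varrho(\xi_j)^2,\qquad\pi_k=\chi(3\sigma_{k-1})-\chi(3\sigma_k),$$
$$P=\sum_k\pi_k\big(H_k(\zeta)-\mu\,\xi_k\,\phi_k(\zeta)\big)-A\sum_k\Psi(\xi_k),$$
$$f=f_0(\zeta)+\chi\Big(\frac{\|\xi\|}{3r}\Big)P+A'r^2\,\upsilon\Big(\frac{\|\xi\|^2}{r^2}\Big),\qquad r=\Xi\sqrt{\bar k}.$$
The constants are chosen in the order $\Lambda$, $\mu\le1/\Lambda$, $A$, $\Xi>4$, $A'$. Let $\xi^*=\Xi\sum_ke_k$ and $z^*=(0,\xi^*)$. Then $F(z^*)=0$ and $\|z^*\|=r$.

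**Derivatives.** We have $\pi_k\ge0$ and $\sum_k\pi_k\le1$. We claim that $\sum_k|\partial^m\pi_k|=O_m(1)$ for derivatives of any order $m$ along a unit direction.

Only indices with $\sigma_{k-1}\le1$ contribute. Over these indices, $\sum_k\varrho(\xi_k)^2\le2$. Hence $\sum_k|\partial^m[\varrho(\xi_k)^2]|=O_m(1)$, by Cauchy-Schwarz for $m=1$ and by Bessel's inequality for $m\ge2$. The claim follows from
$$\pi_k=-3\varrho(\xi_k)^2\int_0^1\chi'\big(3\sigma_{k-1}+3t\varrho(\xi_k)^2\big)\,dt .$$
Thus $|P|=O(\bar k)$ and $\|\nabla_\xi P\|=O(\sqrt{\bar k})$, while all other derivatives of $P$ up to order $p+1$ are $O(1)$. It follows that the derivatives of $f$ of orders $2,\dots,p+1$ are $O(1)$.

**The weak-MVI condition.** Let $\psi=\langle F(z),z-z^*\rangle$. We prove that
$$\psi+2\rho_0\|F_\zeta\|^{1+1/p}\ge0\quad\text{everywhere}, \tag{5}$$
and that, for a constant $\epsilon_1>0$,
$$\|F\|>\epsilon_1\quad\text{if }\|\xi\|\ge3r\text{ or }|\xi_{\bar k}|<1. \tag{6}$$

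Everywhere, $\langle F_\zeta,\zeta\rangle$ is bounded below by a constant independent of $\Xi$ and $A'$. If $\|\xi\|\ge3r$, the last term of $f$ has gradient $2A'\xi$ and contributes at least $A'\|\xi\|^2$ to $\psi$. The other terms contribute at least $-O(\bar k)$ to $\psi$ and have $\xi$-gradient $O(\sqrt{\bar k})$. A large $A'$ gives (5) and (6) in this region.

Now let $\|\xi\|<3r$. The derivative $\partial\pi_k/\partial\xi_j$ vanishes unless $2<|\xi_j|<3$. So, for large $A$,
$$\partial_{\xi_j}P\le-\mu\pi_j\phi_j,\qquad \partial_{\xi_j}P\le-1\ \text{ if }2\le|\xi_j|\le3,\qquad\partial_{\xi_j}P=0\ \text{ if }|\xi_j|\ge4 .$$
In particular, each term $(\xi_j-\Xi)\,\partial_{\xi_j}P$ of $\psi$ is nonnegative.

Also $\nabla_\xi f=\nabla_\xi P+\nu\xi$, where $\nu\ge0$ vanishes for $\|\xi\|\le2r$. The term $\nu\xi$ contributes at least $\nu\|\xi\|^2/2$ to $\psi$. Taking the inner product of $\nabla_\xi f$ with $\xi-\xi^*$ gives $\nu\|\xi\|\le3\|\nabla_\xi f\|$. Hence $\|\nabla_\xi P\|\le4\|\nabla_\xi f\|$. There are three cases.

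*(a) All $|\xi_j|>3$.* Then every $\pi_k$ vanishes, so $\psi\ge\mathcal Ef_0\ge0$. Statement (6) makes no claim here.

*(b) Some $|\xi_j|\in[2,3]$.* Then $\psi\ge\Xi-O(1)\ge0$ for large $\Xi$, and $\|\nabla_\xi f\|\ge1/4$.

*(c) Neither holds.* Let $k$ be the first index with $|\xi_k|<2$, so that $\pi_k=1$. If $\phi_k(\zeta)\ge1$, then $\psi\ge\mu(\Xi-2)-O(1)\ge0$ for large $\Xi$, and $\|\nabla_\xi f\|\ge\mu/4$. Otherwise Lemma 3.7 applies. The term containing $\phi_k$ changes $F_\zeta$ and $\langle F_\zeta,\zeta\rangle$ by $O(\mu)$. For small $\mu$,
$$\langle F_\zeta,\zeta\rangle+2\rho_0\|F_\zeta\|^{1+1/p}\ge\tfrac12 .$$
This gives (5). Since $\|\zeta\|=O(1+\|F_\zeta\|)$, it also gives (6).

**Scaling.** Stretch the variable $\xi$ by a large constant. This preserves (5), and it preserves (6) with a smaller $\epsilon_1$. It makes the derivatives of order $p+1$ that involve $\xi$ as small as we wish. By (3), we get $\|\nabla^{p+1}f\|\le\lambda:=C_2(p)/\Lambda$. As $\rho_0$ does not depend on $\Lambda$, we may choose $\Lambda$ with $4\rho_0\lambda^{1/p}\le\gamma$.

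Replace $f(z)$ by $asf(z/s)$, where $a=\epsilon/\epsilon_1$ and $s=(a\lambda/L_p)^{1/p}$. This gives the stated derivative bounds and the stated $\rho$. The solution has norm $O(s\sqrt{\bar k})$, which is at most $D$ for small $c$. These changes of variables are known to the algorithm, so we continue in the original coordinates.

**Counting calls.** Let $N_0=\lceil c'n^p/(4b)\rceil$, with $c'$ from Lemma 3.3. Treat the output as one more query. For large $C$ there are at most $\bar kN_0$ queries, which we divide into phases of length $N_0$.

Let $f^{(k)}$ be $f$ with $\xi_j$ replaced by $0$ for all $j\ge k$. Consider the run in which phase $k$ is answered using $f^{(k)}$. This function involves only $e_1,\dots,e_{k-1}$, the first $k-1$ memories, and $H_k$. Two consequences follow.

- In phase $k$, a query with $\|\xi\|\le9r$ has $|\xi_j|\ge1$, for a given $j\ge k$, with probability at most $2\exp(-(n-\bar k)/(162r^2))$. This is concentration on the sphere orthogonal to $e_1,\dots,e_{k-1}$.
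- Earlier phases do not involve memory $k$. Given its $w_0$, each call in phase $k$ can be answered from $4b$ test tensors. By Lemma 3.3, some block of some query in this phase is a hit for memory $k$ with probability at most $e^{-c'n}$.

Since $r^2\le\Xi^2cd/\log d$, a small $c$ makes the union of these events have probability at most $1/4$, even after adding the event that some memory is unsound.

Outside this union, $f^{(k)}$ and $f$ agree in a neighborhood of every query of phase $k$. So the run coincides with the run on $f$, and (6) shows that the output is not approximately stationary. Averaging over the sound instances gives one with success probability at most $1/2$. ∎

**Corollary 3.9.** *Let $p\ge3$, $0<\gamma\le1$, $\rho=\gamma L_p^{-1/p}$ and $C(p,\gamma)\le K\le d/\log d$. For min-max problems satisfying Assumptions 1 and 2, the randomized complexity is*

- *$\Theta(d^{\,p-q}K)$ calls of order $q$, for $1\le q\le p$;*
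- *$\Theta(Kd^p/b)$ $b$-linear calls, for $d\le b\le d^p$.*

*The constants depend only on $p$ and $\gamma$. The same holds if the lower-order derivative bounds of Theorem 3.8 are also promised.*

*Proof.* Combine Theorems 3.1 and 3.8, taking $b=2d^q$ for the first lower bound. ∎

## 4 Conclusion

For $p\ge3$, the $p$th-order weak-MVI condition with $0<\rho\le L_p^{-1/p}$ defines a class on which order $p$ gives a dimension-free oracle guarantee and no lower order does. In high dimension, the cost is that of reading $\Theta(K)$ full tensors. We have not determined the dependence of the constants on $\gamma$ or the complexity for $K>d/\log d$. The case $p=2$ needs a different argument, since both the memory and the degree reduction use $p\ge3$.

## A Supporting Lemmas

### A.1 Proof of Lemma 3.2

In this subsection, implied constants depend only on $p$.

**Construction.** We use [6, Theorem 2.3]: if $m\ge C(\delta_1)(n_1+n_2)$, an $m\times n_1n_2$ matrix with independent $N(0,1/m)$ entries preserves the squared Frobenius norm of every matrix of rank at most two within a factor $1\pm\delta_1$, with probability tending to one.

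By polarization, we may fix linear maps
$$B:\mathbb R^n\otimes\mathbb R^n\to\mathbb R^m,\qquad B':\mathbb R^m\otimes\mathbb R^{\ell n}\to\mathbb R^{m'}$$
that preserve inner products of unit rank-one matrices up to $\delta_1$. Here $m/n$ and $m'/n$ are large constants. By the standard bound on the norm of a Gaussian matrix, we may also assume that the matrix $B$ has spectral norm at most $2n/\sqrt m$.

Put $u_\alpha(x)=\ell\,B(x_{2\alpha-1}\otimes x_{2\alpha})$ for $1\le\alpha\le p$, and define
$$U(x,y)=B'(u_1(x)\otimes y)\otimes u_2(x)\otimes\dots\otimes u_p(x),$$
$$T_{\iota,\pm}=\sum_{i\equiv\iota}U(w_i,w_{i\pm1})+\sigma G_{\iota,\pm},\qquad\langle R_{\iota,\pm}(x),y\rangle=\langle T_{\iota,\pm},U(x,y)\rangle .$$
The $G_{\iota,\pm}$ are independent standard Gaussian tensors, and $\sigma=c_0\delta/\sqrt n$ for a small $c_0=c_0(p)$. We call $U(w_i,w_{i\pm1})$ a *spike with address* $w_i$.

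To evaluate $R_{\iota,\pm}$, compute the $u_\alpha$, contract the tensor with $u_2,\dots,u_p$, and apply the adjoint of $B'(u_1\otimes\cdot)$. This has the stated form. Property 2 follows from Hoeffding's inequality and a union bound.

**A tail bound.** Fix one tensor and vectors $x,y$ of norm $O(1)$. Then
$$Z_i:=\langle U(x,y),U(w_i,w_{i\pm1})\rangle=A_i(x)\langle y,w_{i\pm1}\rangle+O(\delta_1).$$
For $i\equiv\iota$, the $Z_i$ are independent and symmetric. Each is a product of $p$ factors. Given the other seeds, each factor is linear in one seed, with coefficient norm $O(1)$. Therefore
$$\Pr(|Z_i|\ge t)\le2p\,e^{-c_1nt^{2/p}},\qquad c_1=c_1(p).$$

Let $Z_i'$ be independent and symmetric, with $|Z_i'|\le\min\{|Z_i|,a\}$. If $\lambda a^{1-2/p}\le c_1/2$, then
$$\mathbb Ee^{\lambda nZ_i'}\le1+\lambda^2n^2\,\mathbb E\big[Z_i^2e^{c_1n|Z_i|^{2/p}/2}\big]\le1+O(\lambda^2n^{2-p}).$$
If $M/n^{p-1}$ is small in terms of $\lambda$, we obtain
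$$\Pr\Big(\Big|\sum_iZ_i'\Big|\ge t\Big)\le2e^{n-\lambda tn}. \tag{7}$$

**Norms.** Take $Z_i'=Z_i$, with $\lambda$ depending only on $p$. A union bound over nets of constant mesh shows that the multilinear form $(x_1,\dots,x_\ell,y)\mapsto\sum_iZ_i$ has norm $O(1)$. The same nets bound the Gaussian part of $R_{\iota,\pm}$ on the unit ball by $O(\sigma\sqrt n)\le\delta/4$.

The tail bound also holds with any unit rank-one tensor in place of $U(x,y)$. Nets in dimensions $m$ and $m'$ then give property 1.

**Readout.** Take $x$ in a net of the unit ball whose mesh is a small multiple of $\delta$, and $y$ in a net of mesh $1/2$. For a small $\delta_2\le\delta/2$, let $I=\{i:|A_i(x)|\ge\delta_2\}$. Applying (1) to subsets of $I$ gives $|I|\le\lceil2/\delta_2\rceil$.

Take $\delta_1$ to be a small multiple of $\delta\delta_2$, and set $Z_i'=Z_i\mathbf 1_{i\notin I}$. These variables are independent and of size $O(\delta_2)$. They are symmetric, because changing the sign of $w_{i\pm1}$ does not change $A_i(x)$.

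Since $p\ge3$, a small $\delta_2$ allows $\lambda$ to be arbitrarily large in (7). A union bound then gives $|\sum_iZ_i'|\le\delta/16$ on the nets. So property 3 holds at the net points with error at most $\delta/2$. For any other $x$, use the set $I$ of the nearest net point. All the maps involved are $O(1)$-Lipschitz on the unit ball, by the norm bound above and (1). Each union bound over nets fails with probability at most $e^{-n}$. ∎

### A.2 Proof of Lemma 3.3

The purpose of $B$ is to make a spike concentrate as if it had $m$ random coordinates, while the noise level is set by $n\ll m$.

**A fixed subspace barely sees a spike.** We claim that there is $c_2=c_2(p)>0$ with the following property. Fix a constant $\vartheta\le n/m$, a unit vector $w'$, and an orthogonal projection $\Pi$ of rank at most $c_2\vartheta^2m^p$. Then, for large $n$,
$$\Pr\big(\|\Pi\,U(w_i,w')\|>\vartheta\big)\le e^{-c_2\vartheta^2m}. \tag{8}$$

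Let $k=c_2\vartheta^2m\le n^2/m$, and write $|Y|_k=(\mathbb E\|Y\|^k)^{1/k}$. The vectors $u_\alpha=u_\alpha(w_i)$ are independent and have norm at most $2$.

For a unit vector $e$, the matrix $E=B^*e$ has $\|E\|\le2$ and $\|E\|_F\le2n/\sqrt m$. The Hanson-Wright inequality [18] states that $|s^\top Es'|_k\le C(\sqrt k\|E\|_F+k\|E\|)$ for independent sign vectors $s,s'$. Hence
$$|\langle e,u_\alpha\rangle|_k\le C\big(\sqrt{k/m}+k/n\big)\le C'\sqrt{k/m}.$$
For a matrix $A$ and an independent standard Gaussian vector $g$, Gaussian concentration now gives
$$|Au_\alpha|_k\le\frac C{\sqrt k}|\langle A^\top g,u_\alpha\rangle|_k\le\frac {C'}{\sqrt m}|A^\top g|_k\le\frac{C''(\|A\|_F+\sqrt k\|A\|)}{\sqrt m}. \tag{9}$$

Write $\Pi U(w_i,w')=\mathcal A(u_1\otimes\dots\otimes u_p)$, where the matrix $\mathcal A$ has norm at most $2$ and rank at most that of $\Pi$. Let
$$Y_j=m^{-(p-j)/2}\|\mathcal A(u_1\otimes\dots\otimes u_j\otimes\cdot)\|_F .$$
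Given $u_1,\dots,u_{j-1}$, we have $Y_j=\|Au_j\|$ for a matrix with $\|A\|_F=\sqrt m\,Y_{j-1}$ and $\|A\|\le2^j$. By (9),
$$|Y_j|_k\le C\big(|Y_{j-1}|_k+2^j\sqrt{k/m}\big).$$
Since $Y_0\le2\sqrt{c_2}\,\vartheta$, a small $c_2$ gives $|Y_p|_k\le\vartheta/e$. Markov's inequality proves (8).

**Vertices are discovered in order.** Take $m/n$ large enough that $c_2m\ge8/\sigma^2$. Then take $\vartheta$ small, and finally $c'$ small. Measurements in the last round cannot affect the named vectors, so we discard them. There are then at most $c'n^p\le c_2\vartheta^2m^p$ test tensors and fewer than $M-3$ rounds.

Let $\Pi_t$ project onto the span of the test tensors of rounds $1,\dots,t$. Let $\tau_i$ be the first round $t$ in which one of the following happens:

- a named vector $x$ has $\|x\|\le3$ and $\langle x,w_i\rangle\ge1/5$;
- a spike $\Theta$ with address $w_i$ has $\|\Pi_t\Theta\|>\vartheta$.

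Set $\tau_{M+1}=\infty$. Fix $1\le i\le M$, and let $\mathbb Q$ be the law obtained by deleting the spikes that contain $w_i$. There is at most one such spike in each tensor. Under $\mathbb Q$, the vertex $w_i$ is independent of the transcript and the other vertices. So (8) and Hoeffding's inequality give
$$\mathbb Q(\tau_i<\infty)\le2e^{-c_2\vartheta^2m}+n^pe^{-n/450}.$$

Stop the game just before the answers of round $\tau=\min\{\tau_{i-1},\tau_i,\tau_{i+1}\}$. Condition on the seeds and the player's coins, and orthonormalize the test tensors in order. Under both laws, each new answer is conditionally Gaussian with variance $\sigma^2$. By the definition of $\tau$, the squared differences of the means sum to at most $4\vartheta^2$. The stopped likelihood ratio therefore has second moment at most $e^{4\vartheta^2/\sigma^2}$ under $\mathbb Q$. By Cauchy-Schwarz,
$$\Pr(\tau_i=\tau<\infty)\le e^{2\vartheta^2/\sigma^2}\,\mathbb Q(\tau_i<\infty)^{1/2}\le e^{-\Omega(n)}.$$

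After a union bound, every finite $\tau_i$ with $i\ge1$ strictly exceeds $\min\{\tau_{i-1},\tau_{i+1}\}$. A walk that always moves to a neighbor with a smaller time can end only at index $0$. Hence $\tau_i>i$, and no hit is named. ∎

### A.3 Proof of Lemma 3.4

Here $o(1)$ denotes a quantity that is uniformly small once the programs are fixed, $\delta$ is small, and then $n$ is large. Let $R_\pm=R_{0,\pm}+R_{1,\pm}$. Lemma 3.2, homogeneity and (1) give
$$R_{\iota,\pm}\Big(\sum_ia_iw_i\Big)=\sum_{i\equiv\iota}a_i^\ell w_{i\pm1}+o(1), \tag{10}$$
$$R_\pm(w_i+\xi)=(1+O(\|\xi\|))\,w_{i\pm1}+O(\|\xi\|^2)+o(1)\qquad(\|\xi\|\le1). \tag{11}$$
In (10), $\|a\|$ is bounded and the support of $a$ has size bounded independently of $n$. The indices outside $I$ contribute $O(\sqrt\delta)$.

**Locking onto a vertex.** Let $Q=R_-\circ R_+$ and $\mathcal D(u)=\frac12(3-\|Q(u)\|^2)Q(u)$. For $i<M$, (11) gives
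$$\mathcal D(w_i+\xi)=w_i+O(\|\xi\|^2)+o(1).$$
The second derivative of $\mathcal D$ is bounded, so $\nabla\mathcal D(w_i)=o(1)$. Hence there is $r_0=r_0(p)\le1/2$ such that $\mathcal D$ maps the ball of radius $r_0$ about $w_i$ into itself, with $\|\nabla\mathcal D\|\le1/2$ there.

For bounded $u$ we have $Q(u)=\sum_{i\in I,\,i<M}A_i(u)^\ell w_i+o(1)$. The coefficients are nonnegative because $\ell$ is even. If $\|u\|$ and $\|Q(u)\|$ are both close to $1$, then (1) forces $Q(u)$ to be close to a single vertex.

So there are $r_1>0$ and a continuous $[0,1]$-valued function $\operatorname{flag}(u)$ of $\|u\|^2$ and $\|Q(u)-u\|^2$ with two properties. It is positive only within distance $r_0$ of some $w_i$ with $i<M$, and it equals $1$ within distance $r_1$ of each such $w_i$.

**Decoding.** Say that $i$ *dominates* a nonnegative unit sequence $a$ if $a_i>0.4$ and the squares of the other entries of the same parity sum to less than $0.1$. Let
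$$y=(R_-\circ R_{\iota,+})^s(x),\qquad \hat u_\iota(x)=\nu(\|y\|^2)\,y,$$
where powers of maps denote iteration. Choose $s$ large, and then a polynomial $\nu$ that approximates the inverse square root on a suitable compact interval. Since $0.4^2>0.1$, (10) shows that $\hat u_\iota(\sum_j a_jw_j)$ is within $r_1/2$ of $w_i$ whenever $i<M$, $i\equiv\iota$, $i$ dominates $a$, and $a$ has at most $15$ nonzero entries.

For every $x$ in the unit ball, $\hat u_\iota(x)$ is within $o(1)$ of a combination of boundedly many vertices of parity $\iota$. So a vertex detected by the flag has that parity.

For $|j|\le3$ and a large integer $t$, define
$$U_{\iota j}=R_{\operatorname{sign}j}^{|j|}\circ\mathcal D^t\circ \hat u_\iota,\qquad V_{\iota j}=U_{\iota j}+(1-\|U_{\iota j}\|^2)w_0,\qquad V_*=w_0 .$$
The $V_{\iota j}$ and $V_*$ are the fifteen vector programs. If $\operatorname{flag}(\hat u_\iota(x))>0$, with detected vertex $w_i$, then $U_{\iota j}(x)=w_{i+j}$ and $\nabla U_{\iota j}(x)=0$, up to errors $O(2^{-t})+o(1)$.

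**Weights.** Fix continuous nondecreasing functions $\alpha$ and $\varsigma$ with
$$\alpha(r)=\begin{cases}0,&r\le0.9,\\1,&r\ge0.92,\end{cases}\qquad\varsigma(r)=\begin{cases}-2,&r\le0.92,\\2,&r\ge0.96.\end{cases}$$
For a triple $(a_{-1},a_0,a_1)$, let $r=a_0^2+\max\{a_{-1},a_1,0\}^2$. Set $\varphi_j=0$ unless $a_0>0.4$ and $r>0.9$. In that case, let $(\pi_{-1},\pi_0,\pi_1)$ be the probability vector with $\pi_k$ proportional to $(a_k-0.4)_+$, and set
$$\varphi_j=\alpha(r)\,\pi_0\,\big(1-|j-\pi_1+\pi_{-1}-\varsigma(r)|\big)_+ .$$
These functions are continuous, and $\sum_{|j|\le3}\varphi_j=\alpha(r)\pi_0$. Define
$$\theta_{\iota j}=\operatorname{flag}(\hat u_\iota)\,\varphi_j\big(\langle x,U_{\iota,-1}\rangle,\langle x,U_{\iota,0}\rangle,\langle x,U_{\iota,1}\rangle\big),\qquad\theta_*=\Big(1-\sum_{\iota,j}\theta_{\iota j}\Big)_+ .$$

These weights lie in $[0,1]$, sum to at least $1$, and are continuous functions of finitely many bounded scalar programs. By the Weierstrass theorem, there are programs that exceed them by amounts in $[0,\eta]$. Those are the scalar programs of the lemma.

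Below, $\theta_k$ denotes the continuous weights. Replacing $E_k$ by $\min\{E_k,\kappa\theta_k\}$ changes $\Gamma$ by $O(\eta)$. It therefore suffices to derive a contradiction from
$$0\le E_k\le\kappa\theta_k,\qquad\sum_kE_k\ge\frac1{2\kappa},\qquad\|\Gamma\|-\langle\Gamma,x\rangle=O(\eta).$$
We say "close" for errors that can be made arbitrarily small by choosing $t,\eta,\delta,n$ in that order.

**Reduction to a sequence.** Suppose $\theta_{\iota j}(x)>0$. The detected vertex then has $\langle x,w_i\rangle>1/4$, so $i<M-3$. Both $V_{\iota j}(x)$ and $\nabla g_{\iota j}(x)$ are close to $w_{\max\{i+j,0\}}$.

Thus $\Gamma$ is close to a nonnegative combination of at most $15$ vertices, and $\|\Gamma\|\ge1/(10\kappa)$. The hypothesis makes $x$ close to $\Gamma/\|\Gamma\|$. Hence $x$ is close to $\sum_ia_iw_i$, where $a$ is the normalized coefficient sequence. Each $a_i$ is at most $O(\kappa^2)$ times the total of the weights $\theta_k$ attached to $w_i$.

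Let $r=\max_i(a_i^2+a_{i+1}^2)$. If $r>0.9$, call $i$ *active* when $a_i>0.4$, and let $\tau$ be the average of the active indices with weights $a_i-0.4$. All active indices lie in a maximizing pair. Each is less than $M-3$ and dominates $a$, so it is detected with flag $1$. At every other index, all $\varphi_j(a_{i-1},a_i,a_{i+1})$ vanish.

Consequently, the weights are close to the following ones. The vertex $w_0$ receives $1-\alpha(r)$. If $r>0.9$, then in addition, for each integer $j$, the vertex $w_{\max\{j,0\}}$ receives
$$\alpha(r)\big(1-|j-\tau-\varsigma(r)|\big)_+ .$$
Let $\Sigma$ be the set of indices that receive positive weight. We conclude that $\sum_{i\notin\Sigma}a_i^2<0.01$. In particular, every active index lies in $\Sigma$.

**The contradiction.**

- If $r\le0.9$, then $\Sigma=\{0\}$, which forces $r>0.99$.
- If $0.9<r<0.92$, every nonzero element of $\Sigma$ is less than $\tau-1$. Some active index is at least $\tau$, so that index is $0$ and $\tau=0$. Again $\Sigma=\{0\}$ and $r>0.99$.
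- If $r\ge0.92$, then $\Sigma$ lies in a pair of consecutive indices, so $r>0.99$ and $\varsigma(r)=2$. Every element of $\Sigma$ then exceeds $\tau+1$. But some active index is at most $\tau$.

All three cases are impossible. ∎

### A.4 Proof of Lemma 3.6

Call a function *good* at a point if properties 1 and 2 hold there. The bad points form a closed set on which $\mathcal EW\le\Lambda^{2N}$. Increasing $S$ preserves goodness.

We use the following *stiffening* operation. Suppose that $\mathcal EW\to\infty$ as $(X,u)\to\infty$, and that $W$ is good wherever $\nabla_vW=0$, for some group $v$ of the scalars. Substitute $v=\lambda v'$. At corresponding points, this preserves $\mathcal EW$ and $\partial_XW$ and multiplies $\nabla_vW$ by $\lambda$. In the old coordinates, the bad sets are compact, decrease with $\lambda$, and have empty intersection. So a large $\lambda$ makes $W$ good everywhere.

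**Step 1: repeated squaring.** Write $N=2^{m-1}$. With minimizing scalars $a_j$ and maximizing scalars $\mu_j$, let
$$W=\frac X\Lambda+\mu_1(X-a_1)+\sum_{j=2}^m\mu_j(a_{j-1}^2-a_j)+a_m+\frac\beta4\Big(X^2+\sum_ja_j^4-\sum_j\mu_j^4\Big),$$
where $0<\beta\le1$. The quartic terms make $\mathcal EW\to\infty$. The equations $\nabla_uW=0$ are
$$a_1=X-\beta\mu_1^3,\qquad a_j=a_{j-1}^2-\beta\mu_j^3,$$
$$\mu_m=1+\beta a_m^3,\qquad\mu_j=a_j(2\mu_{j+1}+\beta a_j^2)\quad(j<m).$$

A negative $\mu_j$ would force $a_j>0$. By downward induction, therefore, all $\mu_j\ge0$. It follows that $0\le a_j\le X^{2^{j-1}}$ for $j<m$ and that $a_m\le X^N$.

For $X\le\Lambda^2$, all solutions are thus bounded uniformly in $\beta$, and $\mu_1\to NX^{N-1}$ uniformly as $\beta\to0$. At any solution,
$$\partial_XW=1/\Lambda+\mu_1+\beta X/2,\qquad S=2X\,\partial_XW .$$
So, for small $\beta$, the function is good at all solutions. Stiffen all the scalars.

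**Step 2: cutting off the lower-degree terms.** Multiply the terms of degree at most three in $(x,u)$ by $\chi(\|(x,u)\|/r)$. For large $r$, the quartic terms give $\mathcal EW>\Lambda^{2N}$ wherever a change is made, so $W$ remains good. The derivatives of order $p+1$ of the cut terms are $O(r^{2-p})$, which is as small as we wish.

**Step 3: shrinking the quartic terms.** Each quartic term has the form $\pm kY^2$. Here $k>0$, $Y$ is $X$ or the square of a scalar, and the sign is that of the variable's player. Add a scalar $v$ for the other player, and replace the term by
$$\pm k\big(Y^2-\tfrac12(v-Y)^2\big)=\pm k\big(\tfrac12Y^2+vY-\tfrac12v^2\big).$$
The derivative in $v$ vanishes exactly when $v=Y$, and there all other first derivatives are unchanged. Applying $\mathcal E$ to the new term gives $k(2Y^2+vY+v^2)$, so $\mathcal EW\to\infty$ still holds. Stiffen $v$.

Now cut off the cubic term $vY$ as in Step 2. For every cutoff radius, the new term contributes at least
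$$k(2Y^2-2|v|Y+v^2)\ge\tfrac k3(Y^2+v^2)$$
to $\mathcal EW$. A large radius therefore preserves goodness, and it makes the derivatives of order $p+1$ of the cut term as small as we wish.

This operation halves the quartic coefficient. Repeat it finitely many times, until all quartic coefficients are as small as we wish.

**Step 4: quadratic growth.** Fix a smooth convex $\phi$ that equals $t^2$ on $[0,1]$ and is affine on $[2,\infty)$. Replace each remaining $Y^2$ by $r^4\phi(Y/r^2)$. Where this changes the function, the term contributes at least $4kr^4$ to $\mathcal EW$, and the other contributions are bounded below. A large $r$ thus preserves goodness. The derivatives of order $p+1$ of the term are $O(kr^{3-p})=O(k)$.

Each such term is a positive multiple of $\pm Y$ plus a function that is constant for large $Y$. The scalars added in Step 3 carry quadratic terms of the correct sign. Every other term has compact support in the variables on which it depends. This gives the stated decomposition, with $\|\nabla^{p+1}\widetilde W\|\le1/\Lambda$. All choices were made in the variables $(X,u)$, so no bound depends on the dimension of $x$. ∎
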